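# Optimal Use of Uncertainty-Quantified Predictors in Workload Shifting: An Approximation Scheme and PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts of electricity prices and carbon intensity increasingly come with an interval for every time step. Recent algorithms for online workload shifting use these intervals to decide how far to trust a point forecast. We ask for the best online algorithm for a given forecast, and we determine the complexity of finding it.

For bounded price ranges and cost coefficients, we give a polynomial-time approximation scheme. On every forecast, it produces an online algorithm whose competitive ratio is within $\varepsilon$ of the best possible. It also approximates the whole Pareto surface of consistency, UQ-robustness and robustness. The scheme allows switching costs, a regularizer, time-varying rate limits, and any number of workloads with arbitrary release times and deadlines.

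The dependence on $1/\varepsilon$ cannot be made polynomial unless P = PSPACE. Approximating the optimal UQ-robustness to inverse-polynomial accuracy is PSPACE-hard, even for a single workload whose offline problem is a linear program.

## 1 Introduction

Data centers and electric vehicle chargers can cut their bills and emissions by moving work to hours when a grid signal is low. They must do so without seeing the rest of the signal. The worst-case theory of this problem starts with one-way trading [5], and now covers switching costs [10] and streams of flexible demand [11]. In practice an operator also has an *uncertainty-quantified* (UQ) forecast, which gives an interval for each future signal value.

Johnson, Lechowicz and Hajiesmaili [8] formalized this setting as the signal-aware workload shifting problem (`SASP`). They defined *UQ-robustness*, the competitive ratio on signals that stay inside the intervals. Their algorithm, `UQ-Advice`, mixes a forecast-based schedule with a robust one. The mixing weight comes from a *decision uncertainty score* (`DUS`), which is defined by a non-convex program. They ask for more tractable ways to turn UQ forecasts into decisions, and for a treatment of multiple workloads with different deadlines.

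Both questions lead to a more basic one: *given a forecast, can we find the online algorithm that makes the best use of it?* Sun et al. [16] do so for ski rental and online search, where the forecast concerns a single number and the hard instances can be listed. Optimal ratios are also known for online search with particular time-varying price bounds [4], and for peak minimization with interval forecasts of demand [17]. With switching costs, Shi, Lin and Fahmy [15] optimize over affine policies. To our knowledge, no efficient algorithm for `SASP` was known to approach the best online algorithm on every forecast, and no hardness result was known.

**Contributions.** We answer three questions.

▶ *Can a forecast be used optimally, or summarized exactly by an efficiently computable score?* No, under standard complexity assumptions. The optimal UQ-robustness of `SASP` is PSPACE-hard to approximate to inverse-polynomial accuracy (Theorem 3.1). It is also hard to attain to that accuracy (Corollary 3.2).

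▶ *How close can an efficient algorithm come?* It can come within any fixed $\varepsilon$. Our algorithm, `UQ-Opt`, takes a list of desired guarantees. It either determines that no online algorithm meets them, or meets all of them up to $\varepsilon$ (Theorem 4.3). This gives the optimal trade-off among consistency, UQ-robustness and robustness for each individual forecast (Corollary 4.4).

▶ *Does this remain possible with many workloads?* Yes. The scheme is polynomial in the number of workloads, although both the scheduler's state and the offline optimum's state then have unbounded dimension. The main step is to summarize both in $O(\log T)$ bits, where $T$ is the horizon (Lemma 4.2).

## 2 Problem and Preliminaries

### 2.1 Problem Formulation

There are $T\ge2$ time slots with rate limits $d_t\in[0,1]$. Job $j$ has a size $s_j>0$ and a window $I_j\subseteq[T]$ of consecutive slots, and $\sum_js_j=1$. Let $\mathcal B$ be the set of load vectors $\mathbf x$ obtained by dividing each job among the slots of its window. The feasible set is $\mathcal X=\{\mathbf x\in\mathcal B:\mathbf x\le\mathbf d\}$. With $x_0=x_{T+1}=0$, the cost under prices $\mathbf p$ is

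$$\mathrm{Cost}(\mathbf x,\mathbf p)=\sum_{t=1}^Tp_tx_t+\beta\sum_{t=1}^{T+1}|x_t-x_{t-1}|+\lambda\sum_{t=1}^Tx_t^2 ,$$

where $\beta,\lambda\ge0$. We write $\mathrm{OPT}(\mathbf p)$ for its minimum over $\mathcal X$.

An online algorithm chooses $x_t$ after seeing $p_1,\dots,p_t$, and must end with $\mathbf x\in\mathcal X$. Earliest-deadline-first then assigns the load to jobs online. We write $\mathrm{ALG}(\mathbf p)$ for the algorithm's cost. `SASP` is the case of one job with window $[T]$.

A UQ forecast consists of a box $\mathcal U=\prod_t[\ell_t,u_t]$ and a point $\hat{\mathbf p}\in\mathcal U$.

### 2.2 Performance Metrics

The *consistency*, *UQ-robustness* and *robustness* of an algorithm are the suprema of $\mathrm{ALG}(\mathbf p)/\mathrm{OPT}(\mathbf p)$ over $\{\hat{\mathbf p}\}$, over $\mathcal U$, and over $[p_{\min},p_{\max}]^T\supseteq\mathcal U$, respectively.

**Definition 2.1 (Optimal UQ-robustness).** $\rho^\star(\mathcal U)$ is the infimum of the UQ-robustness over all online algorithms, with no limit on their running time.

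Randomization does not help. The mean schedule of a randomized algorithm is online and feasible, and by convexity it costs no more than the algorithm's expected cost.

**Definition 2.2 (Target).** A target partitions $[p_{\min},p_{\max}]$, for each $t$, into finitely many intervals, which may be single points. It also lists a deterministic automaton that reads the intervals containing $p_1,\dots,p_T$. Each state has a numerical label, and $\rho(\mathbf p)$ is the label of the final state. An algorithm *meets* $\rho$ if $\mathrm{ALG}(\mathbf p)\le\rho(\mathbf p)\,\mathrm{OPT}(\mathbf p)$ for all $\mathbf p$.

Three states express a demand on consistency, UQ-robustness and robustness together. With $T+1$ states, the ratio can be any function of the number of intervals that miss the true price.

### 2.3 Assumptions

All data are rational, $\mathcal X\neq\emptyset$, and everything except the prices is known in advance. We scale costs so that $p_{\min}=1$, and set

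$$L=\lceil p_{\max}+2\beta+2\lambda\rceil .$$

We treat $L$ as a constant. Under the bounds on $\beta$ and $\lambda$ in [8], this holds whenever $p_{\max}/p_{\min}$ is bounded.

The cost is convex and $L$-Lipschitz in the $\ell_1$ norm on $[0,1]^T$, and lies in $[1,L]$ on $\mathcal X$. We therefore take all labels in $[1,L]$. The label $L$ imposes no constraint.

## 3 Limits on Leveraging Uncertainty Estimates

The score `DUS` is the largest $\ell_1$ distance between the offline schedule for $\hat{\mathbf p}$ and the offline schedule for a point of $\mathcal U$. It ignores the order in which prices are revealed. For example, take $T=2$, $\beta=\lambda=0$, $d_t=1$, $\mathcal U=[1,3]\times\{2\}$ and $\hat{\mathbf p}=(3,2)$. The score has its maximum value $2$, so `UQ-Advice` discards the forecast. Yet $\rho^\star(\mathcal U)=1$.

The ideal score is $\rho^\star(\mathcal U)$ itself. Our first result shows that it is intractable.

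**Theorem 3.1.** *Given a `SASP` instance, a box $\mathcal U$, a rational $\rho$ and an integer $K$ in unary, it is PSPACE-hard to distinguish*

$$\rho^\star(\mathcal U)\le\rho\qquad\text{from}\qquad\rho^\star(\mathcal U)\ge\rho+1/K .$$

*This holds even when $L=2$, $\lambda=0$ and $\beta<(p_{\max}-p_{\min})/2$. In particular, $\rho^\star$ has no fully polynomial approximation scheme unless P = PSPACE.*

**Corollary 3.2.** *Unless NP = PSPACE, no deterministic online algorithm for `SASP` runs in time polynomial in the input size and $1/\varepsilon$ and is $(\rho^\star(\mathcal U)+\varepsilon)$-UQ-robust on every forecast.*

The proofs are in Appendix A. A regularizer changes each ratio in these instances by $O(\lambda)$, so the hardness persists for small $\lambda>0$.

The reduction uses switching costs to make the scheduler commit to a load before an uncertain price appears. With one choice of interval, the adversary's best response is to toss a fair coin. With another, it is essentially free to pick either endpoint. The outcomes decide which cheap capacity is available offline. We arrange this capacity so that the offline optimum evaluates a random clause of a formula.

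## 4 Algorithm Design

### 4.1 Background

Günther, Maurer, Megow and Wiese [7] introduced approximation schemes for the optimal competitive ratio. For their scheduling problems, only a bounded part of the history matters, so near-optimal algorithms can be enumerated. Here the forecast and the jobs are part of the input, and an early price can matter until the last slot. We need a summary of the history with polynomially many values.

Our summary uses three classical ideas: linear grouping [6], shifting [1] and probabilistic counting [12]. We apply them to a dual formula that describes both the offline optimum and the scheduler's infeasibility. Define

$$\mathrm{dist}(\mathbf x)=\min_{\mathbf y\in\mathcal B}\|\mathbf x-\mathbf y\|_1,\qquad \Lambda(\boldsymbol\mu)=\min_{\mathbf y\in\mathcal B}\langle\boldsymbol\mu,\mathbf y\rangle=\sum_js_j\min_{t\in I_j}\mu_t .$$

By the minimax theorem,

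$$L\cdot\mathrm{dist}(\mathbf x)=\max_{\boldsymbol\mu\in[-L,L]^T}\big[\Lambda(\boldsymbol\mu)-\langle\boldsymbol\mu,\mathbf x\rangle\big].\tag{1}$$

### 4.2 The `UQ-Opt` algorithm

A small summary cannot enforce deadlines exactly. The first lemma shows that infeasible proposals can be repaired online, with no loss compared with offline repair.

**Lemma 4.1 (Online repair).** *Let $\mathbf 0\le\tilde{\mathbf x}\le\mathbf d$. For $t=1,\dots,T$, let $x_t$ be the number closest to $\tilde x_t$ for which $(x_1,\dots,x_t)$ extends to a point of $\mathcal X$. Then $\mathbf x\in\mathcal X$ and $\|\mathbf x-\tilde{\mathbf x}\|_1=\mathrm{dist}(\tilde{\mathbf x})$.*

Fix an integer $R\ge2$ and put $\Delta=L/R$. A *tracker* is a randomized automaton, with time-dependent transitions, that reads one number per slot. Its final state determines an estimate.

**Lemma 4.2 (Trackers).** *Fix $L$ and $R$. There is a tracker that reads $\mathbf p$ and returns $\hat O$, and a tracker that reads $\mathbf 0\le\tilde{\mathbf x}\le\mathbf d$ and returns $\hat D$, such that*

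$$\mathbb E\,|\hat O-\mathrm{OPT}(\mathbf p)|\le11\Delta,\qquad\mathbb E\,|\hat D-L\cdot\mathrm{dist}(\tilde{\mathbf x})|\le11\Delta .$$

*These bounds hold even if each input is chosen after seeing all earlier states. The trackers have $T^{O(1)}$ states, and their transition probabilities are computable in polynomial time. For `SASP`, the degrees of these polynomials do not depend on $L$ or $R$.*

The difficulty is that windows overlap at $\log T$ different scales, and we can afford only constantly many bits per scale. We show that a group of jobs needs to remember cheap capacity only up to a multiple of its own size. The rest passes exactly to the enclosing group. Each rounding error is then charged to a single group.

The trackers define a finite game of perfect information. For each $t$, refine the target's partition by the intervals $[i\Delta,(i+1)\Delta)$, and pick a rational *representative* of each part. In round $t$:

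1. The adversary picks a representative $\bar p_t$.
2. The scheduler proposes a multiple $\tilde x_t$ of $1/(RT)$ in $[0,d_t]$.
3. The two trackers read $\bar p_t$ and $\tilde x_t$.

The scheduler minimizes the expectation of

$$\mathrm{Cost}(\tilde{\mathbf x},\bar{\mathbf p})+\hat D-\rho(\bar{\mathbf p})\,\hat O.\tag{2}$$

A position consists of $t$, $\tilde x_{t-1}$, and the states of the target and the two trackers.

> **Algorithm 1: `UQ-Opt`**
>
> **Input:** an instance, a target $\rho$, and $\varepsilon\in(0,1)$.
>
> 1. Set $R=\lceil48L^2/\varepsilon\rceil$. Solve the game by backward induction, obtaining an optimal scheduler strategy $\pi$.
> 2. If the value exceeds $24L\Delta$, report that $\rho$ cannot be met.
> 3. Otherwise, when $p_t$ arrives:
>    - play its representative $\bar p_t$ against $\pi$, maintaining the distribution of the position;
>    - compute the mean proposal $\bar x_t=\mathbb E\,\tilde x_t$;
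>    - repair $\bar x_t$ as in Lemma 4.1, and run the resulting load $x_t$.

**Theorem 4.3.** *Fix $L$ and $\varepsilon$. `UQ-Opt` is deterministic and runs in time polynomial in the size of the instance and the target. Either it correctly reports that no online algorithm meets $\rho$, or it meets $\rho+\varepsilon$. For `SASP`, the running time is $f(L,\varepsilon)$ times a polynomial of absolute degree.*

**Corollary 4.4.** *Fix $L$ and $\varepsilon$. For every instance and forecast, the following can be computed in polynomial time.*

1. *The value $\rho^\star(\mathcal U)$ to within $\varepsilon$, and a $(\rho^\star(\mathcal U)+\varepsilon)$-UQ-robust algorithm.*
2. *A list of algorithms such that every online algorithm is matched, up to $\varepsilon$ in consistency, UQ-robustness and robustness simultaneously, by a member of the list.*
3. *An algorithm that minimizes, up to $\varepsilon$, the distributionally robust competitive ratio $\sup_{\mathbb P}\mathbb E_{\mathbb P}[\mathrm{ALG}/\mathrm{OPT}]$ of [16]. Given $\delta\in(0,1)$, the supremum may range over all distributions with $\mathbb P(\mathbf p\notin\mathcal U)\le\delta$, or over all distributions under which at most $\delta T$ intervals miss in expectation.*

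The proofs are in Appendix B. If the trackers are replaced by exact values, the game can be evaluated depth-first in polynomial space, even when $\varepsilon$ is part of the input. The gap problem of Theorem 3.1 is therefore PSPACE-complete.

## 5 Conclusion

The best use of a multi-step UQ forecast can be approximated to any fixed accuracy in polynomial time, for any number of workloads. Inverse-polynomial accuracy is PSPACE-hard already for one workload.

These are complexity results, and we do not claim that `UQ-Opt` is practical as stated. With many jobs, the degree of its running time is exponential in a polynomial of $L/\varepsilon$. It remains open whether that degree can be made absolute, as it is for one job. Our scheme also does not cover unannounced jobs, or separate rate limits and switching costs for each job. Finally, the second guarantee in Corollary 4.4(3) is valid under a coverage constraint for each individual slot, but need not be optimal for that smaller class of distributions.

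## Appendix A: Deferred Proofs from Section 3

Notation introduced in this appendix is local to it.

We reduce from stochastic satisfiability [13, 2]. The input is a 3-CNF formula whose variables $y_1,\dots,y_n$ are set in order. Each is either a fair *coin* or a *choice* made by a player who sees the earlier values. It is PSPACE-hard to distinguish the following cases.

- **Yes:** some strategy satisfies the formula with probability $1$.
- **No:** every strategy satisfies it with probability at most $1/2$.

Indeed, every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error $1/2$ [14]. The verifier's final test can be written in 3-CNF using additional choice variables at the end [3].

By repeating clauses and literals, we may assume there are $m=2^b\ge2$ clauses, numbered from $0$, each with three literal occurrences.

### A.1 A game on items

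Put $J=2n+1$, $N=200m^2n^3$ and $W=N^3+nN^2$. The *address* of the literal $y_i$ is $2i-1$, and that of $\neg y_i$ is $2i$. We create the following items, in order. There is one selector for each literal occurrence, with clause number $k$ and address $a$.

| Items | Type | Size $D_i$ | Profile $g_i(\mu)$ | Fee $f_i$ |
|---|---|---|---|---|
| variables $i=1,\dots,n$ | as in the formula | $N^2$ | $2\mu^2+\mathbf 1[\mu=2i-1]-\mathbf 1[\mu=2i]$ | $0$ |
| $n$ padding items | choice | $N^2$ | $2\mu^2$ | $0$ |
| clause bits $e=0,\dots,b-1$ | coin | $2^eN$ | $0$ | $0$ |
| $3m$ selectors | choice | $N^3-kN-4na$ | $0$ | $4na-2na^2+\mathbf 1[a\text{ odd}]$ |

Profiles are given at the integers of $[0,J]$ and interpolated linearly. Each vanishes at $0$ and has nonnegative first and second differences. Hence

$$g_i(\mu)=\sum_{k=1}^Jw_{ik}(\mu-k+1)^+\quad\text{with all }w_{ik}\ge0 .$$

For a $0/1$ assignment $\mathbf y$ to all items, define $r(\mathbf y)=W-\sum_iD_iy_i$ and

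$$\Psi(\mathbf y)=\max_{\mu\in[0,J]}\Big[\mu\,r(\mathbf y)-\sum_iy_ig_i(\mu)\Big],\qquad\Phi(\mathbf y)=\Psi(\mathbf y)-r(\mathbf y)+\sum_if_iy_i .$$

**Lemma A.1.** *We always have $\Phi\ge0$. In the Yes case, some strategy on the items ensures $\Phi=0$. In the No case, every strategy has $\mathbb E\,\Phi\ge1/(2m)$.*

*Proof.* Let $k_0$ be the clause number given by the clause bits. Then $r=e_3N^3+e_2N^2+e_1N+e_0$, where

- $e_3$ is $1$ minus the number of selectors set to $1$;
- $e_2$ is $n$ minus the number of variable and padding items set to $1$;
- $e_1=\sum k-k_0$ and $e_0=\sum4na$, with sums over the selectors set to $1$.

Each of $|e_0|,|e_1|,|e_2|$ is at most $N/8$. Call $\mathbf y$ *valid* if $e_1=e_2=e_3=0$.

If $\mathbf y$ is invalid, then $|r|\ge N/2$. Taking $\mu\in\{0,2\}$ gives $\Psi-r\ge|r|-18n$. Since $\sum_i|f_i|\le27mn^3$, we get $\Phi\ge1$.

If $\mathbf y$ is valid, exactly one selector is set, it belongs to clause $k_0$, and $r=4na$. At an integer $\mu$, the expression defining $\Psi$ equals

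$$2na^2-2n(\mu-a)^2-\psi(\mu),$$

where $\psi(2i-1)=y_i$, $\psi(2i)=-y_i$ and $\psi(0)=\psi(J)=0$. As $|\psi|\le1$, the maximum is attained at $\mu=a$. Thus $\Phi=\mathbf 1[a\text{ odd}]-\psi(a)$. This is $0$ if the selected literal is true and $1$ otherwise.

In the Yes case, satisfy the formula, pad the count to $n$, and select a true literal of clause $k_0$. In the No case, clause $k_0$ is false with probability at least $1/(2m)$, and then $\Phi\ge1$. ∎

### A.2 The `SASP` instance

Set $\beta=1$ and $\lambda=0$. We use a workload of size $Z$; dividing it and all rate limits by $Z$ changes no ratio. Each price is a constant $C$, chosen in Section A.4, plus a *net price*. Every feasible schedule costs $CZ$ plus its net cost.

**Rate limits.** Item $i$ receives a *block* of $E=2J$ slots, numbered $0,\dots,E-1$. Define layer thicknesses

$$h_{i0}=h_i=D_i/E\ge1,\qquad h_{ik}=w_{ik}/(E-k)\quad(1\le k\le J).$$

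Slot $t$ of the block has rate limit $\sum_{k\le\min(t,J)}h_{ik}$. Thus layer $k$ is available in slots $k,\dots,E-1$.

Let $F$ be the sum of all these rate limits, and put $Z=W+F$. After the blocks come two *reserve* slots, with rate limits $F$ and $Z$. Blocks and reserve slots are separated from one another by slots with rate limit $0$ and net price $0$.

**Parameters.** Choose a polynomially bounded integer $M\ge100$ that is at least the number of items and each of $16m$, $JE$, $Z$, $\max\Phi$ and $\max_i|D_i+f_i|$. Put

$$\rho=1+M^{-4},\qquad\eta=M^{-6},\qquad B_i=\begin{cases}1/2&\text{for a coin},\\ 1/\rho-\eta(D_i+f_i)/h_i&\text{for a choice}.\end{cases}$$

Let $A_i=1-B_i$ and $\alpha_i=\rho B_i+\rho\eta(D_i+f_i)/h_i$. For a coin, $\alpha_i\in[0.49,0.51]$. For a choice, $\alpha_i=1$ and $A_i\in[M^{-4}/2,\,2M^{-4}]$. In both cases $\eta JE\le A_i$.

**Net prices.** In block $i$, let $c_0=-B_i$ and $c_k=\eta(k-1)(E-k)$ for $1\le k\le J$. Then $c_0\le c_1\le\dots\le c_J\le1$. The net prices are

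- $c_k-c_{k+1}$ in slot $k<J$;
- $c_J-1$ in slot $J$;
- $0$ in slots $J+1,\dots,E-2$;
- $z_i-1$ in slot $E-1$, where $z_i\in[0,1]$ is uncertain.

The reserve slots have net prices $-2$ and $\eta J-2$. Including switching, they cost $0$ and $\eta J$ per unit. All net prices lie in $[-2,0]$. The $z_i$ are the only uncertain quantities, and their ranges define $\mathcal U$.

**The offline optimum.** For $\mu\ge0$, we claim that the minimum over loads in block $i$ satisfies

$$\min\big[\text{net cost}-\eta\mu\cdot\text{work}\big]=-\sum_{k=0}^Jh_{ik}\big(\eta\mu(E-k)-c_k-z_i\big)^+.\tag{3}$$

To see this, slice the schedule by height. At a height in layer $k$, the active slots form a subset of $\{k,\dots,E-1\}$. A nonempty subset pays at least $2$ for switching, and all net prices are nonpositive. So the best subset is empty or full. The full subset has value $c_k+z_i-\eta\mu(E-k)$, which is nondecreasing in $k$. The profitable layers are therefore the lowest ones, and stacking them attains (3).

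Index the vertices of $\mathcal U$ by $y_i=1-z_i\in\{0,1\}$. For $\mu\in[0,J]$, the right side of (3) is then

$$-y_i\big(h_iB_i+\eta\mu D_i+\eta g_i(\mu)\big),$$

where the case $y_i=0$ uses $\eta JE\le A_i$.

Dualize the total-work constraint with multiplier $\eta\mu$. The dual function is $\eta\mu Z-\eta F\mu^+-\eta Z(\mu-J)^+$ plus the block minima. It is nondecreasing for $\mu\le0$, because $Z\ge F$, and nonincreasing for $\mu\ge J$. Linear programming duality gives

$$\mathrm{OPT}^{\rm net}=\eta\Psi(\mathbf y)-\sum_ih_iB_iy_i .$$

Substitute $\Psi=\Phi+W-\sum_i(D_i+f_i)y_i$, and put $\Pi=\sum_ih_i\alpha_iA_i-\rho\eta W$. At every vertex we obtain

$$\rho\,\mathrm{OPT}^{\rm net}=\rho\eta\,\Phi(\mathbf y)+\sum_ih_i\alpha_i(A_i-y_i)-\Pi.\tag{4}$$

### A.3 Solving the instance

Consider a *noisy* version of the item game. Coins remain fair. At a choice, the player either sets $y_i=1$, or draws $y_i$ to be $1$ with probability $A_i$. Let $\phi(\mathbf y_{<i})$ be the least achievable conditional expectation of $\Phi$ after the prefix $\mathbf y_{<i}$. Let $\phi_0$ be its value at the empty prefix.

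A noisy strategy is a randomized strategy of the original game. Conversely, the noisy player can follow any original strategy, except with probability at most $M\cdot2M^{-4}$. By Lemma A.1,

$$\text{Yes: }\ \phi_0\le2M^{-2}\le\frac1{8m},\qquad\qquad\text{No: }\ \phi_0\ge\frac1{2m}.\tag{5}$$

**Lemma A.2.** *We have*

$$\min_{\mathrm{ALG}}\ \sup_{\mathcal U}\ \big[\mathrm{ALG}^{\rm net}-\rho\,\mathrm{OPT}^{\rm net}\big]=\Pi-\rho\eta\phi_0 .$$

*Moreover, every algorithm reaches at least this value at some vertex of $\mathcal U$.*

*Proof. Lower bound.* Fix a deterministic algorithm, and draw $\mathbf y$ from an optimal noisy strategy. Condition on $\mathbf y_{<i}$. The mean $\bar z_i$ of $z_i$ is then $0$ or $B_i$. The algorithm's loads in slots $0,\dots,E-2$ of block $i$ are fixed.

The terms involving the block's last load are

$$(z_i-1)x_{E-1}+|x_{E-1}-x_{E-2}|+x_{E-1}\ \ge\ z_ix_{E-2}.$$

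Equality holds at $x_{E-1}=x_{E-2}$, which respects the rate limit. So the block costs at least as much as a schedule that does not depend on $z_i$. By (3) with $\mu=0$, its expected net cost is at least

$$h_i(\bar z_i-B_i)=\mathbb E[h_i(A_i-y_i)]=\mathbb E[h_i\alpha_i(A_i-y_i)].$$

The last equality holds because $\alpha_i=1$ for a choice, and both sides vanish for a coin. The reserve slots have nonnegative net cost. Summing and using (4) gives an expected gap of at least $\Pi-\rho\eta\phi_0$.

*Upper bound at vertices.* Before block $i$, compute

$$\sigma_i=\phi(\mathbf y_{<i},1)-\phi(\mathbf y_{<i},0),\qquad\xi_i=\min\{1,\ \alpha_i-\rho\eta\sigma_i/h_i\}.$$

Since $|\rho\eta\sigma_i/h_i|\le2M^{-5}$, we have $\xi_i\in[0,1]$, and $\xi_i\ge1/2$ for a choice. Run the constant load $\xi_ih_i$ throughout the block. Its net cost is $\xi_ih_i(A_i-y_i)$.

The selector blocks alone complete at least $6\cdot\frac12\cdot0.9N^3\ge W$ work. The remainder therefore fits in the free reserve slot. By (4),

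$$\mathrm{ALG}^{\rm net}-\rho\,\mathrm{OPT}^{\rm net}=\Pi+\sum_ih_i(\xi_i-\alpha_i)(A_i-y_i)-\rho\eta\,\Phi(\mathbf y).$$

It suffices to prove the following inequality, which telescopes:

$$h_i(\xi_i-\alpha_i)(A_i-y_i)\le\rho\eta\big(\phi(\mathbf y_{\le i})-\phi(\mathbf y_{<i})\big).$$

For a coin, or a choice with $\sigma_i\ge0$, we have $\phi(\mathbf y_{<i})=\phi(\mathbf y_{<i},0)+A_i\sigma_i$. Both sides then equal $\rho\eta\sigma_i(y_i-A_i)$. For a choice with $\sigma_i<0$, the left side is $0$, and $\phi(\mathbf y_{<i})=\phi(\mathbf y_{<i},1)\le\phi(\mathbf y_{\le i})$.

*Upper bound on all of $\mathcal U$.* After block $i$, draw an independent bit $\tilde z_i$ with mean $z_i$, and act as on the vertex $\tilde{\mathbf z}$. The load in block $i$ is independent of $\tilde z_i$. Hence the expected cost under $\mathbf z$ equals the expected cost under $\tilde{\mathbf z}$. The optimum is concave in the prices, so $\mathbb E\,\mathrm{OPT}^{\rm net}(\tilde{\mathbf z})\le\mathrm{OPT}^{\rm net}(\mathbf z)$. The bound follows, and taking the mean schedule removes the randomness. ∎

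### A.4 Proofs of Theorem 3.1 and Corollary 3.2

Choose $C$ so that

$$(\rho-1)CZ=\Pi-\frac{\rho\eta}{4m}.$$

There is at least one coin, so the right side is at least $1/5$. It is also at most $\sum_ih_i\le M$. Thus $C\ge M^3/5$ and $CZ\le M^5$.

Take $p_{\min}=C-2$ and $p_{\max}=C+1$. Then $\beta<(p_{\max}-p_{\min})/2$, and $L=2$ after normalization. The whole construction takes polynomial time.

By Lemma A.2,

$$\min_{\mathrm{ALG}}\ \sup_{\mathcal U}\ [\mathrm{ALG}-\rho\,\mathrm{OPT}]=\rho\eta\Big(\frac1{4m}-\phi_0\Big).$$

In the No case this is negative by (5), so $\rho^\star(\mathcal U)\le\rho$. In the Yes case it is at least $\eta/(8m)$. Since $\mathrm{OPT}\le(C+2)Z\le2M^5$, every algorithm then has ratio at least $\rho+M^{-12}$ at some vertex. This proves Theorem 3.1 with $K=M^{12}$.

For Corollary 3.2, run the supposed algorithm with $\varepsilon=1/(2K)$. We are in the Yes case exactly when its ratio is at least $\rho+1/K$ at some vertex. Such a vertex is a certificate that can be checked in polynomial time, so PSPACE $\subseteq$ NP. ∎

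## Appendix B: Deferred Proofs from Section 4

### B.1 Proof of Lemma 4.1

We use a standard exchange property. Let $\mathbf y,\mathbf y'\in\mathcal B$, and let $a$ lie between $y_t$ and $y'_t$. Then there is $\mathbf y''\in\mathcal B$, coordinatewise between $\mathbf y$ and $\mathbf y'$, with

$$y''_t=a\qquad\text{and}\qquad\sum_{s\ne t}|y''_s-y_s|=|a-y_t|.$$

To see this, view the difference of the two job assignments as a flow in the job–slot graph. Decompose it into cycles and paths that follow its direction, each path leading from a slot that loses load to a slot that gains load. Apply a suitable fraction of the paths with endpoint $t$.

If $a$ also lies between $y_t$ and $\tilde x_t$, this exchange does not increase the distance to $\tilde{\mathbf x}$.

Let $\mathbf y\in\mathcal B$ be nearest to $\tilde{\mathbf x}$. If $y_t>d_t$, exchange toward a point of $\mathcal X$ with $a=d_t$. This removes one violated rate limit and creates none. So we may assume $\mathbf y\in\mathcal X$.

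Now suppose that $\mathbf y$ agrees with $\mathbf x$ before slot $t$. Then $x_t$ is the projection of $\tilde x_t$ onto an interval containing $y_t$, so it lies between $y_t$ and $\tilde x_t$. Exchange toward a feasible extension of $(x_1,\dots,x_t)$ with $a=x_t$. The result is a nearest point that lies in $\mathcal X$ and agrees with $\mathbf x$ through slot $t$. Induction completes the proof. ∎

### B.2 Proof of Lemma 4.2

**Step 1: a hierarchy of intervals.** We build a tree of intervals, called *cells*, from the root $[T]$ downward. Single slots are leaves. In any other cell we mark some slots. Its children are the marked slots and the maximal unmarked intervals. The *home* of a job is the smallest cell containing its window.

In a non-leaf cell $w$, mark the first, middle and last slots. If $w$ is not the root, consider the jobs whose home is the parent of $w$ and whose deadline lies in $w$. This *deadline group* is known once the parent has been split. Mark at most $R$ quantile slots, so that the jobs with deadlines in any one unmarked interval carry at most a $1/R$ fraction of the group's total size. Do the same for release times.

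Each cell has at most $4R+5$ children, and the depth is at most $\log_2T+1$.

If a job's deadline lies in a non-leaf child $w$ of its home, extend its window to the end of the child of $w$ containing the deadline. Extend release times symmetrically, and call the result $I'_j$. Unless the home is a leaf, $I'_j$ is a union of grandchildren and leaf children of the home.

Let $\Lambda'$ be $\Lambda$ with the extended windows. We claim that

$$0\le\Lambda(\boldsymbol\mu)-\Lambda'(\boldsymbol\mu)\le4\Delta\qquad\text{for }\boldsymbol\mu\in[-L,L]^T.\tag{6}$$

Fix $A\subseteq[T]$. Suppose a job in the deadline group of $w$ has $I_j\subseteq A$, but its extension to the right leaves $A$. Its window contains the first slot of $w$. So its deadline lies in the same unmarked child as the first slot of $w\setminus A$. Such jobs carry at most a $1/R$ fraction of the group's size. The same holds for release times.

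Hence the jobs with $I_j\subseteq A$ and $I'_j\not\subseteq A$ have total size at most $2/R$. Taking $A=\{t:\mu_t>v\}$ and integrating over $v\in[-L,L]$ gives (6).

**Step 2: clusters.** A *boundary* is a pair $\{t,t+1\}\subseteq[T]$, and its home is the smallest cell containing it. Fix an offset $r\in\{0,\dots,R-1\}$.

- The *clusters* are the root and the non-leaf cells of depth $\equiv r\pmod R$.
- The *pieces* of a cluster are the maximal cells strictly inside it that are leaves or clusters. They partition it, and there are at most $Q=(4R+5)^R$ of them.
- A job or boundary is *bad* if its home has depth $\equiv r-1\pmod R$, and *good* otherwise. Each is bad for exactly one offset.

Assign each good job to the smallest cluster $c$ containing its home. No child of the home is a cluster, so $I'_j$ is a union of pieces of $c$. Let $S_c$ be the total size assigned to $c$. Then $\sum_cS_c\le1$.

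First and last slots are always marked. So the two slots of a boundary are leaf children or leaf grandchildren of its home. For a good boundary, they are therefore leaf pieces of the same cluster.

**Step 3: a common dual form.** For the price tracker, round prices down to multiples of $\Delta$. This changes $\mathrm{OPT}$ by at most $\Delta$.

Next, charge $\beta(x_t+x_{t+1})$ instead of $\beta|x_t-x_{t+1}|$ at every bad boundary. Call the new cost $\mathrm{Cost}_r$ and its optimum $\mathrm{OPT}_r$. The extra charge at a boundary lies in $[0,2\beta x_t]$. Evaluating it at a fixed optimal schedule shows that the optimum rises by at most $2\beta/R\le\Delta$, on average over $r$.

The function $\mathrm{Cost}_r$ is convex and $L$-Lipschitz. By Lemma 4.1, equation (1) and the minimax theorem,

$$\mathrm{OPT}_r=\min_{\mathbf 0\le\mathbf x\le\mathbf d}\big[\mathrm{Cost}_r(\mathbf x)+L\cdot\mathrm{dist}(\mathbf x)\big]=\max_{\boldsymbol\mu\in[-L,L]^T}\big[\Lambda(\boldsymbol\mu)+G(\boldsymbol\mu)\big],$$

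where

$$G(\boldsymbol\mu)=\min_{\mathbf 0\le\mathbf x\le\mathbf d}\big[\mathrm{Cost}_r(\mathbf x)-\langle\boldsymbol\mu,\mathbf x\rangle\big].$$

By Step 2, $G=\sum_cG_c$, where $G_c$ depends only on the prices and multipliers at the leaf pieces of $c$. It is the value of a convex quadratic program, so it can be evaluated exactly in polynomial time [9].

By (1), $L\cdot\mathrm{dist}(\tilde{\mathbf x})$ has the same form with $G(\boldsymbol\mu)=-\langle\boldsymbol\mu,\tilde{\mathbf x}\rangle$. In both cases $G$ is nonincreasing in each coordinate.

Let $\gamma_k=-L+2k\Delta$ for $k=0,\dots,R$, and define

$$V_r=\max_{\boldsymbol\mu\in\{\gamma_0,\dots,\gamma_R\}^T}\Big[\sum_{j\text{ good}}s_j\min_{t\in I'_j}\mu_t+G(\boldsymbol\mu)\Big].$$

Rounding $\boldsymbol\mu$ down to the grid loses at most $2\Delta$. Extending windows changes the objective by at most $4\Delta$, by (6). Dropping bad jobs changes it by at most $L$ times their total size, which is $\Delta$ on average over $r$. Together with the two earlier errors, this gives:

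$$\frac1R\sum_rV_r\ \text{ is within }9\Delta\text{ of the quantity to be tracked, on every input.}\tag{7}$$

**Step 4: a recursion.** In the price tracker, call a piece *buffered* if it is a cluster. In the distance tracker, all pieces are buffered, we put $G_c=0$, and a leaf $t$ has the table $H_t(k)=-\gamma_k\tilde x_t$.

For a cluster $c$, take the terms of $V_r$ that belong to $c$ and to the cells below it. Let $H_c(k)$ be their maximum subject to $\mu_t\ge\gamma_k$ for all $t\in c$. Then $V_r=H_{\rm root}(0)$, and

$$H_c(k)=\max_{k\le k_i\le R}\Big[\sum_{j\text{ assigned to }c}s_j\min_{i\subseteq I'_j}\gamma_{k_i}+G_c\big((\gamma_{k_i})_{i\text{ unbuffered}}\big)+\sum_{i\text{ buffered}}H_i(k_i)\Big],\tag{8}$$

where $i$ ranges over the pieces of $c$. For "$\le$", let $\gamma_{k_i}$ be the minimum of an optimal $\boldsymbol\mu$ on piece $i$. For "$\ge$", combine maximizers for the pieces.

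Write (8) as $H_c=\mathcal F_c((H_i)_i)$. The *drop* of a table $H$ at level $l\in\{1,\dots,R\}$ is $H(l-1)-H(l)$. The map $\mathcal F_c$ has three properties.

**(a)** Its output is nonincreasing in $k$.

**(b)** Adding a constant to an input adds that constant to the output. Changing an input by at most $e$ in each entry changes the output by at most $e$ in each entry.

**(c)** Suppose an input $H_i$ is nonincreasing and its drop at level $l$ is at least $2LS_c$. Then subtracting $e\,\mathbf 1[k\ge l]$ from it, with $e\ge0$, subtracts the same function from the output.

Properties (a) and (b) are immediate. For (c), if $k\ge l$, every admissible $k_i$ is at least $l$, so the output falls by $e$. If $k<l$, lowering any $k_i\ge l$ to $l-1$ gains at least $2LS_c$ in $H_i$ and loses at most $2LS_c$ in the job term. Some maximizer thus has $k_i<l$, and the output is unchanged.

**Step 5: the tracker.** We run the following procedure for all $R$ offsets in parallel. Each cluster $c$ containing the current slot stores:

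- the rounded prices of its unbuffered pieces seen so far;
- one *buffer* $(i,l)$ for each buffered piece $i$ and each level $l$.

A buffer starts empty and has capacity $2LS_c$. Its content is always a multiple of $q_c=2LS_c/(2QR^2)^2$. If $S_c=0$, it is always full.

When an amount $a\ge0$ is sent to buffer $(i,l)$ of $c$, there are two cases.

- If $a$ is less than the free space, round it without bias to one of the two neighbouring multiples of $q_c$, and add the result.
- Otherwise, fill the buffer exactly, and send the *overflow* to buffer $(c,l)$ of the enclosing cluster.

Amounts sent on from the root are discarded.

In the distance tracker, leaf $t$ outputs $H_t(0)$ and sends each drop of $H_t$ to the corresponding buffer $(t,l)$. In both trackers, the clusters that end at the current slot are then closed, innermost first. To close $c$, let $b_{il}$ be its buffer contents and compute

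$$\tilde H=\mathcal F_c\Big(\big(k\mapsto-\textstyle\sum_{l\le k}b_{il}\big)_i\Big).$$

Output $\tilde H(0)$, send the drop of $\tilde H$ at each level $l$ to buffer $(c,l)$, and erase the record of $c$. These drops are nonnegative by (a).

The estimate is the total output, averaged over the offsets. We keep it as a running sum, rounding each slot's contribution to a multiple of $\Delta/T$. This adds an error of at most $\Delta$.

**Step 6: accuracy.** Fix an offset. For buffer $(i,l)$, let $a_{il}$ be the total received, $o_{il}$ the total overflow, and

$$\xi_{il}=b_{il}+o_{il}-a_{il}$$

the total rounding error. For the root, let $a_{il}$ be the amount discarded at level $l$. Let $e_i$ be the total output of $i$ and the cells below it, and put $\hat H_i(k)=e_i-\sum_{l\le k}a_{il}$. For a buffered leaf, $\hat H_i=H_i$.

For a cluster, the procedure gives

$$\hat H_c(k)=\tilde H(k)+\sum_ie_i-\sum_i\sum_{l\le k}o_{il}.$$

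Overflow occurs only at full buffers. So properties (b) and (c) let us move the last two sums inside $\mathcal F_c$:

$$\hat H_c=\mathcal F_c\Big(\big(k\mapsto\hat H_i(k)-\textstyle\sum_{l\le k}\xi_{il}\big)_i\Big).$$

By (b) and induction up the tree, the total output $\hat H_{\rm root}(0)$ differs from $V_r$ by at most $\sum|\xi_{il}|$, summed over all buffers.

Each $\xi_{il}$ is a sum of martingale differences, even for adaptively chosen inputs. Rounding an amount $a$ has conditional variance at most $q_ca$. The expected total amount accepted by a buffer, before rounding, equals its expected final content, which is at most $2LS_c$. Hence

$$\mathbb E|\xi_{il}|\le\sqrt{q_c\cdot2LS_c}=\frac{LS_c}{QR^2}.$$

A cluster has at most $QR$ buffers, and $\sum_cS_c\le1$. The expected total error is therefore at most $\Delta$. With (7) and the rounding of the running sum, the overall error is at most $11\Delta$.

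**Step 7: size.** At most $R(\log_2T+1)$ records exist at any time. Each has a number of possible values that depends only on $R$.

A cluster's output lies in $[-LS_c,LS_c]$. Indeed, $G_c$ and the buffer tables are nonpositive, and they vanish when every $k_i=0$. A leaf's output lies in $[0,L]$. So the running sum has $O(RT^2)$ possible values, and the tracker has $T^{O(1)}$ states.

In one slot, $O(R^2\log T)$ drops are sent. Each causes at most one random rounding, since an amount is passed on only after an exact fill. The possible outcomes can thus be enumerated in polynomial time.

*The case of `SASP`.* Here $\mathrm{dist}(\tilde{\mathbf x})=|1-\sum_t\tilde x_t|$, so a rounded running sum suffices for the distance tracker.

For the price tracker, skip the hierarchy and declare the boundary $\{t,t+1\}$ bad when $t\equiv r\pmod R$. This divides the slots into runs of length at most $R$. Since $\Lambda(\boldsymbol\mu)=\min_t\mu_t$ and $G$ is nonincreasing, constant multipliers suffice. Thus

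$$V_r=\max_k\Big[\gamma_k+\sum_{\rm runs}G_{\rm run}(\gamma_k)\Big].$$

This is (8) with one cluster, $S_c=1$, and one buffered piece whose table is the sum over runs. When a run ends, it outputs its table's value at $k=0$ and sends its drops to that piece's buffers. Step 6 applies unchanged. Apart from the running sum, each offset stores at most $R$ prices and $R$ buffers. The degrees of the polynomials are therefore absolute. ∎

### B.3 Proof of Theorem 4.3

*A negative report is correct.* Suppose an online algorithm meets $\rho$. We may take it to be deterministic. In the game, run it on $\bar{\mathbf p}$ and round its loads $\mathbf x$ down to multiples of $1/(RT)$. Then $\|\tilde{\mathbf x}-\mathbf x\|_1\le1/R$. So on every play,

$$\mathrm{Cost}(\tilde{\mathbf x},\bar{\mathbf p})+L\cdot\mathrm{dist}(\tilde{\mathbf x})\le\rho(\bar{\mathbf p})\,\mathrm{OPT}(\bar{\mathbf p})+2\Delta .$$

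By Lemma 4.2, using the estimates in (2) in place of the true values changes the expectation by at most $11\Delta+11L\Delta\le22L\Delta$, against any adversary. The value of the game is thus at most $24L\Delta$, and no negative report is made.

*Otherwise $\rho+\varepsilon$ is met.* Suppose the value is at most $24L\Delta$. Fix $\mathbf p$, and note that $\rho(\bar{\mathbf p})=\rho(\mathbf p)$. By Lemma 4.2, the proposals of $\pi$ satisfy

$$\mathbb E\big[\mathrm{Cost}(\tilde{\mathbf x},\bar{\mathbf p})+L\cdot\mathrm{dist}(\tilde{\mathbf x})\big]\le\rho(\mathbf p)\,\mathrm{OPT}(\bar{\mathbf p})+46L\Delta .$$

By convexity, the same bound holds for the mean proposal $\bar{\mathbf x}$. By Lemma 4.1, the repaired schedule $\mathbf x$ is feasible and satisfies

$$\mathrm{Cost}(\mathbf x,\bar{\mathbf p})\le\mathrm{Cost}(\bar{\mathbf x},\bar{\mathbf p})+L\cdot\mathrm{dist}(\bar{\mathbf x}).$$

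Replacing $\bar{\mathbf p}$ by $\mathbf p$ changes the cost of any feasible schedule by at most $\Delta$. Since $\mathrm{OPT}(\mathbf p)\ge1$,

$$\mathrm{Cost}(\mathbf x,\mathbf p)\le\rho(\mathbf p)\,\mathrm{OPT}(\mathbf p)+48L\Delta\le(\rho(\mathbf p)+\varepsilon)\,\mathrm{OPT}(\mathbf p).$$

*Running time.* The game has polynomially many positions and moves. Its transition probabilities and payoffs have a common denominator of polynomial bit length. Backward induction and the update of the position distribution can therefore be done exactly over $T$ rounds.

Each repair solves two network-flow linear programs, which introduce no new denominators. For `SASP`, all these polynomials have absolute degree by Lemma 4.2. ∎

### B.4 Proof of Corollary 4.4

Apply Theorem 4.3 with accuracy $\varepsilon/3$ to every target in a grid of mesh $\varepsilon/3$. Rounding an achievable target up to the grid keeps it achievable, so the rounded target is not rejected.

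For parts 1 and 2, use a grid of triples in $[1,L]^3$. The label of an input is the smallest of the three ratios that apply to it. Part 2 follows directly. For part 1, set the other two ratios to $L$ and take the smallest UQ-robustness that is not rejected.

For part 3, first consider the constraint $\mathbb P(\mathbf p\notin\mathcal U)\le\delta$. As observed in [16], the objective is $1-\delta$ times the UQ-robustness plus $\delta$ times the robustness. So part 2 applies.

For the constraint on expected misses, let $v(k)$ be an algorithm's worst ratio on inputs with exactly $k$ misses, for each attainable $k$. By linear programming duality, its objective is

$$\min\Big\{a+b:\ b\ge0,\ \ a+\frac{bk}{\delta T}\ge v(k)\text{ for all }k\Big\}.$$

An optimal pair lies in $[1,L]\times[0,L]$. Search a grid of such pairs, using the target $\min\{L,\ a+bk/(\delta T)\}$. Among the pairs that are not rejected, keep one with the smallest $a+b$. The grid costs at most $2\varepsilon/3$, and Theorem 4.3 costs at most $\varepsilon/3$. ∎
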